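# Sharp Robust Stability of Hybrid Steepest Descent for Smooth Convex Problems under Slater's Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

The hybrid steepest descent law of Gerard, De Schutter and Verhaegen descends the cost inside the feasible set and the violated constraints outside it. Their stability theorem assumes ideal switching. This paper treats switching and gradient errors of size at most $\eta$, such as those caused by sampling, delay or noise. The problem is convex, with locally Lipschitz gradients, a strictly feasible point and a nonempty bounded optimal set. Let $\sigma(\eta)$ be the largest distance to the optimal set that a constant perturbation of size $\eta$ in the data can cause. For small $\eta$, the worst asymptotic error of the law is shown to lie between $\sigma(\eta)$ and $2\sigma(K\eta)$, where $K$ depends on the problem and on a bound for the initial state. Independent constraint gradients, strict complementarity and growth conditions are not needed. For a strongly convex cost, Euler's method with a small period $h$ therefore converges exponentially to within a distance $O(h)$ of the optimum, where the standard analysis gives $O(\sqrt h)$.

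*Key words:* Real-time optimization, Convex optimization, Switching gradient methods, Sliding modes, Robust stability.

## 1 Introduction

A controller that solves an optimization problem on-line can treat the decision variables as the state of a dynamical system. Constraints can be built into such a system in several ways, for instance with control barrier functions [1] or with sliding modes for the multipliers [14]. The hybrid steepest descent law of Gerard, De Schutter and Verhaegen [11] is among the cheapest, since it needs neither projections nor multipliers. Their main result [11, Theorem 4] is that the ideal continuous-time system is uniformly asymptotically stable when its stationary point is unique.

An implemented law is never ideal. It switches late, or on inexact measurements, so the state chatters around the constraints and settles only near the optimum. This is observed in [11], without a bound on the error. Three lines of work bear on the question:

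- **Robustness of differential inclusions.** Asymptotic stability survives small errors in a qualitative sense [5]. For one-sided Lipschitz inclusions, the general estimate for a state error $\eta$ is of order $\sqrt\eta$ [7]. First-order estimates are known under a stronger, coordinatewise condition [15].
- **Switching subgradient methods.** The sampled law is a variant of Polyak's method [17]. For strongly convex problems, the error in cost and constraints is $O(1/k)$ after $k$ steps [2], [12], which gives a distance $O(1/\sqrt k)$ to the optimum. With a constant step $h$, the same argument gives a distance $O(\sqrt h)$. Upadhyay, Moon and Hashemi [20] obtain the same order of complexity for smooth convex data as for nonsmooth data, and attribute this to the switching.
- **Chattering near a known structure.** Finer estimates exist in polyhedral settings: the perceptron cycling theorem [3] and the Lipschitz continuity of the Skorokhod map [8]. Subgradient iterates can also be compared with their projections on an active manifold [6] or on selected strata [4].

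This paper finds the asymptotic error, up to constants, for every convex problem with locally Lipschitz gradients, a strictly feasible point and a nonempty bounded optimal set. The constraints may be curved and degenerate. Let $\Gamma(\eta)$ be the worst asymptotic distance to the optimal set under time-varying errors of size $\eta$, for initial states in a given bounded neighborhood of that set. Let $\sigma(\eta)$ be the worst distance for exact solutions of a problem whose data carry a constant bias of size $\eta$. The main result, Theorem 3, gives for small $\eta$

$$\sigma(\eta)\le \Gamma(\eta)\le 2\sigma(K\eta),$$

together with a bound on the transient. Thus chattering does no more harm than a constant bias of comparable size. For this class of problems, [11, Theorem 4] follows from the case $\eta=0$.

The usual argument differentiates the squared distance to the optimum and loses a term of order $\eta$ per unit time, which produces the square root. Here the trajectory is instead cut into pieces backward in time, and each piece is compared with one test point. The idea that chattering cancels over many steps is present in [3], [4], [6], [8]. What is added is a construction that needs no polyhedral or manifold structure of the constraints and leads to the matching bounds above.

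Section 2 states the assumptions, and Section 3 proves the stability theorem. Section 4 applies it to the sampled law. Section 5 gives an example in which quadratic growth of the cost is not enough for an error of order $h$.

## 2 Problem formulation

Consider

$$\min_{x\in\mathbb R^n} q(x)\quad\text{subject to}\quad g_i(x)\le 0,\quad i=1,\dots,m. \tag{1}$$

Write $g=(g_1,\dots,g_m)$. The following assumptions hold throughout.

**Assumption 1** The functions $q,g_1,\dots,g_m$ are convex and have locally Lipschitz gradients.

**Assumption 2** (Slater) There are $\hat x$ and $\delta>0$ with $g_i(\hat x)\le-\delta$ for $i=1,\dots,m$.

**Assumption 3** The optimal set $X^*$ is nonempty and bounded.

Let $q^*$ be the optimal value and $d(x)$ the Euclidean distance from $x$ to $X^*$. Put $g_0=q-q^*$ and $M=m+1$. The law of [11] is

$$\dot x=f(x),\qquad f(x)=\begin{cases}-\nabla q(x)&\text{if } g(x)\le0,\\[2pt] -\sum_{i\ge1:\ g_i(x)\ge0}\nabla g_i(x)&\text{otherwise.}\end{cases} \tag{2}$$

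Lipschitz gradients and strict feasibility are not assumed in [11]. Strict feasibility cannot simply be dropped: for $q=x_1^2$, $g_1=x_2$, $g_2=-x_2$, every feasible point is stationary for (2) in the sense of Filippov.

Let $S(u,b)$ be the set of solutions of the biased problem

$$\min_y\ q(y)-u^Ty\quad\text{subject to}\quad g(y)\le b. \tag{3}$$

The *sensitivity* of (1) is the nondecreasing function

$$\sigma(\xi)=\sup\{d(y):\ y\in S(u,b),\ \|u\|\le\xi,\ \|b\|_\infty\le\xi\}.$$

It depends on the problem alone. The aim is to bound the error of an imperfect implementation of (2) in terms of $\sigma$, from above and from below.

Fix $R\ge1$, a bound for $d$ at the initial state. On the compact convex set $\Omega=\{x:d(x)\le R+2\}$, let the gradients of $g_0,\dots,g_m$ be bounded by $G\ge1$ and be $L$-Lipschitz. Constants below may depend on the problem and on $R$, but not on the trajectory or the error level.

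By Assumption 2 there is a multiplier $\bar\lambda\ge0$ with

$$g_0(y)+\sum_{i=1}^m\bar\lambda_i g_i(y)\ge0\qquad\forall y. \tag{4}$$

At each $z\in X^*$, the left side and its gradient vanish, and $\bar\lambda_ig_i(z)=0$. Put $\ell=1+\|\bar\lambda\|_1$.

## 3 Hybrid steepest descent with imperfect switching

### 3.1 Filippov solutions and imperfect trajectories

**Definition** Let $\eta\ge0$. A locally absolutely continuous function $x(\cdot)$, on an interval starting at $0$, is an *$\eta$-trajectory* if there are measurable weights $\gamma_0,\dots,\gamma_m$ with values in $[0,1]$ such that, at almost every time,

$$\Big\|\dot x+\sum_{i=0}^m\gamma_i\nabla g_i(x)\Big\|\le\eta,\qquad \sum_{i=0}^m\gamma_i\ge1, \tag{5}$$

$$\gamma_0>0\ \Rightarrow\ \max_{i\ge1}g_i(x)\le\eta,\qquad\quad \gamma_i>0\ \Rightarrow\ g_i(x)\ge-\eta\quad(i\ge1). \tag{6}$$

Within the layer allowed by (6), the switching is arbitrary. The definition therefore covers hysteresis, tolerances, measurement noise and the use of only one violated constraint at a time. An $\eta$-trajectory is also a $\xi$-trajectory for every $\xi\ge\eta$.

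Filippov solutions of (2) are $0$-trajectories. Indeed, for fixed $x$, the vectors $-\sum_i\gamma_i\nabla g_i(x)$ with weights admissible for $\eta=0$ form a compact convex set. This set contains all limits of $f(y)$ as $y\to x$. The weights can be chosen measurably by Filippov's selection lemma. Local existence of Filippov solutions is standard [10].

**Definition** The *asymptotic gain* $\Gamma(\eta)$ is the supremum of $\limsup_{t\to\infty}d(x(t))$ over all $\eta$-trajectories on $[0,\infty)$ with $d(x(0))\le R$.

### 3.2 Stationary points under a constant bias

The first theorem gives the elementary properties of $\sigma$ and the source of the lower bound on $\Gamma$.

**Theorem 1**

*(a) $\sigma(\xi)\to0$ as $\xi\to0$.*

*(b) With $K_\sigma=\max\{G,\ell L\}$, one has $\sigma(K_\sigma\epsilon)\ge\epsilon$ for $0<\epsilon\le1$.*

*(c) If $y\in S(u,b)$ with $\|u\|\le\eta$ and $\|b\|_\infty\le\eta$, then $x(t)\equiv y$ is an $\eta$-trajectory.*

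**Proof** (a) Suppose that $y_j\in S(u_j,b_j)$, with perturbations bounded by $\xi_j\to0$, and $d(y_j)\ge\epsilon>0$. Fix $z\in X^*$. For large $j$, the point $z_j=z+(\xi_j/\delta)(\hat x-z)$ satisfies $g(z_j)\le b_j$ and $d(z_j)<\epsilon$. Choose $y_j'$ on the segment $[z_j,y_j]$ with $d(y_j')=\epsilon$. By convexity, $y_j'$ is feasible for the $j$th biased problem, and its biased cost is at most that of $z_j$. The sequence $y_j'$ is bounded. Any limit point is optimal for (1) and has distance $\epsilon$ to $X^*$, which is impossible.

(b) Choose $y$ with $d(y)=\epsilon$, and let $z$ be its projection on $X^*$. Put

$$u=\nabla q(y)+\sum_{i=1}^m\bar\lambda_i\nabla g_i(y),\qquad b=g(y)-g(z).$$

Then $\|u\|\le\ell L\epsilon$ and $\|b\|_\infty\le G\epsilon$. The pair $(y,\bar\lambda)$ satisfies the Karush-Kuhn-Tucker conditions of (3), so $y\in S(u,b)$.

(c) Apply the law (2) to the biased problem (3). Its Filippov solutions are $0$-trajectories for (3), hence $\eta$-trajectories for (1). Take one that starts at $y$. When $\gamma_0>0$, the state is feasible for (3), so $(\nabla q(x)-u)^T(x-y)\ge0$. When $\gamma_i>0$ with $i\ge1$, we have $g_i(x)\ge b_i\ge g_i(y)$, so $\nabla g_i(x)^T(x-y)\ge0$. Hence $\|x(t)-y\|$ cannot increase, and the solution is constant. ∎

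### 3.3 Geometry near the optimal set

The following classical result is used twice.

**Theorem 2** (Hoffman [13]) *For every matrix $P$ there is a constant $H$ such that*

$$\operatorname{dist}(x,\{y:Py\le c\})\le H\,\|\max\{Px-c,0\}\|_\infty$$

*for all $x$ and all $c$ for which the polyhedron is nonempty.*

Let $E$ be the set of indices $i\in\{0,\dots,m\}$ for which $g_i$ vanishes on all of $X^*$. It contains $0$. For $i\in E$ and $z\in X^*$, define

$$n_i=\nabla g_i(z),\qquad \beta_i(y)=g_i(y)-n_i^T(y-z)\ge0 .$$

These do not depend on $z$, by the argument of [16]. Indeed, if $z'\in X^*$, then $g_i$ vanishes on $[z,z']$, so

$$n_i^T(z'-z)=0. \tag{7}$$

Thus $z'$ minimizes $\beta_i$, which gives $\nabla g_i(z')=n_i$. For $i\notin E$, put $\beta_i\equiv+\infty$.

Averaging suitable optimal points gives $\tilde x\in X^*$ with $g_i(\tilde x)<0$ for all $i\notin E$. Decrease $\delta$ so that $g_i(\tilde x)\le-\delta$ for these indices. Let $D$ bound $\|x-\hat x\|$ and $\|x-\tilde x\|$ on $\Omega$.

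Theorem 2 will be applied only to finitely many matrices, built from subsets of the fixed vectors $n_i$. Let $H$ be a common constant for them, and set

$$\Lambda=5R+6,\qquad \kappa=1+2H+\frac{(6+4GH+2\Lambda)D}{\delta},\qquad d_1=\min\Big\{1,\frac{\delta}{2(1+G)}\Big\}.$$

The first lemma constructs the test point. A move of order $r$ improves the lower bounds $g_i\ge-r$ to bounds of order $-r\,d(x)$, for all indices at once.

**Lemma 1** *Let $0<r\le d(x)\le d_1$. There is a point $p$ with $\|p-x\|\le\kappa r$ such that*

$$g_i(p)\ge\min\{\beta_i(x),r\}-L\kappa r\,d(x) \tag{8}$$

*for every $i\in\{0,\dots,m\}$ with $g_i(x)\ge-r$.*

**Proof** Let $I$ be the set of these indices, and let $z$ be the projection of $x$ on $X^*$. Consider the linear inequalities in $e$

$$g_i(x)+n_i^Te\ge\min\{\beta_i(x),r\},\qquad i\in I\cap E.$$

They hold for $e=z-x$, and $e=0$ violates each by at most $2r$. By Theorem 2, they have a solution with $\|e\|\le2Hr$. Put

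$$p=x+e+\theta(z-\tilde x),\qquad \theta=4(1+GH)r/\delta .$$

Then $\|p-x\|\le\kappa r$.

Let $i\in I\cap E$. By convexity, (7) and $\|\nabla g_i(x)-n_i\|\le Ld(x)$,

$$g_i(p)\ge g_i(x)+\nabla g_i(x)^T(p-x)\ge g_i(x)+n_i^Te-L\kappa r\,d(x),$$

which gives (8).

Let $i\in I\setminus E$. Then

$$\nabla g_i(x)^T(z-\tilde x)\ge g_i(x)-g_i(\tilde x)-Gd(x)\ge\delta-r-Gd(x)\ge\delta/2 .$$

Hence $g_i(p)\ge-r-2GHr+\theta\delta/2=r$. ∎

The second lemma shows that a point at which the weighted gradients nearly balance, and the weighted $\beta_i$ are small, is close to a solution of a biased problem.

**Lemma 2** *For every $A\ge1$ there are $d_2\in(0,1]$ and $B$ with the following property. Let $r>0$ and $0<\rho=d(x)\le d_2$. Let $w_0,\dots,w_m\in[0,1]$ satisfy $\sum_iw_i\ge1$ and*

*(i) $g_i(x)\ge-r$ whenever $w_i>0$, and $\max_{i\ge1}g_i(x)\le Ar$ if $w_0>0$;*

*(ii) $\|\sum_iw_i\nabla g_i(x)\|\le A\rho$;*

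*(iii) $\sum_iw_i\min\{\beta_i(x),r\}\le Ar\rho$.*

*Then $\rho\le2\sigma(Br)$.*

**Proof** Let $J=\{i:w_i>0,\ \beta_i(x)\le r\}\subset E$. By (iii), $\sum_{i\notin J}w_i\le A\rho$. With (ii), this gives

$$\Big\|\sum_{i\in J}w_in_i\Big\|\le A_1\rho,\qquad A_1=A+GA+ML .$$

The system $\sum_{i\in J}\alpha_in_i=0$, $0\le\alpha_i\le w_i$, has the solution $0$. By Theorem 2, it has a solution $\alpha$ within distance $HA_1\rho$ of $(w_i)_{i\in J}$. Choose $d_2$ so that $(A+MHA_1)d_2\le1/2$. Then $\sum_{i\in J}\alpha_i\ge1/2$. Put $\alpha_i=0$ outside $J$. For every $y$,

$$\sum_{i=0}^m\alpha_ig_i(y)=\sum_{i\in J}\alpha_i\beta_i(y)\ge0 . \tag{9}$$

At $y=\hat x$, this yields $\alpha_0g_0(\hat x)\ge\delta(1/2-\alpha_0)$. Hence

$$\alpha_0\ge c_0:=\frac{\delta}{2\delta+2g_0(\hat x)}>0,$$

and in particular $w_0>0$.

For $i\ge1$, put $b_i=\max\{g_i(x),-r\}$. Then $g(x)\le b$. By (i), $\|b\|_\infty\le Ar$, and $b_i=g_i(x)$ whenever $\alpha_i>0$. At $y=x$, the sum (9) is at most $Ar\rho$ by (iii). Thus every $y$ with $g(y)\le b$ satisfies

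$$0\le\sum_i\alpha_ig_i(y)\le\alpha_0\big(q(y)-q(x)\big)+Ar\rho .$$

It follows that $q(x)\le q(y)+\epsilon$, where $\epsilon=Ar\rho/c_0$.

The last step is a quadratic form of Ekeland's argument [9]. Let $y$ minimize $q(y)+4\epsilon\rho^{-2}\|y-x\|^2$ subject to $g(y)\le b$. Comparison with $x$ gives $\|y-x\|\le\rho/2$. The optimality condition shows that $y\in S(u,b)$ for $u=8\epsilon\rho^{-2}(x-y)$, and $\|u\|\le4Ar/c_0$. With $B=4A/c_0\ge A$, we obtain $\rho/2\le d(y)\le\sigma(Br)$. ∎

### 3.4 Robust asymptotic stability

The distance $d$ need not decrease along an imperfect trajectory. The next lemma shows that, above the level $2\sigma(K\xi)$, it has decreased since a suitable earlier time, up to a small loss at time $0$.

**Lemma 3** *There are $K\ge1$ and $\eta_1>0$ with the following property. Let $x(\cdot)$ be a $\xi$-trajectory with $0<\xi\le\eta_1$, and let $t>0$ satisfy*

$$2\sigma(K\xi)<d(x(t))\le R+1 .$$

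*Then at least one of the following holds:*

*(a) there is $s\in[0,\,t-\xi/K]$ with $d(x(s))\ge d(x(t))+\xi(t-s)$;*

*(b) $d(x(0))\ge d(x(t))+\xi t-K\xi$.*

**Proof** First fix the constants. Put

$$N=1+3\kappa G,\qquad K_0=\ell N^{M},\qquad A_0=5+3ML\kappa,\qquad A=\max\{N,\ 3\kappa A_0+ML+1\}.$$

Take $d_2$ and $B$ from Lemma 2 for this $A$, and let

$$d_0=\min\{d_1,d_2\},\qquad K=\max\{3\kappa K_0K_\sigma,\ BK_0,\ MG+1\}.$$

The function $\max_{0\le i\le m}g_i$ is positive outside $X^*$. It therefore has a lower bound $\epsilon_0>0$ on the compact set $\{d_0\le d\le R+1\}$. Choose $\eta_1$ so small that every $r\le K_0\eta_1$ satisfies

$$3\kappa r\le1,\qquad r\le\delta/2,\qquad 2ML\kappa^2r\le1,\qquad (N+G\kappa+\Lambda)r<\epsilon_0. \tag{10}$$

In the rest of the proof, $x=x(t)$ and $\rho=d(x)$.

*Step 1: choice of a scale.* By (4) and (6), for all $i\in\{0,\dots,m\}$ and almost all $\tau$,

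$$\gamma_i(\tau)>0\ \Rightarrow\ g_i(x(\tau))\ge-\ell\xi . \tag{11}$$

The $M+1$ intervals $[-N^{j+1}\ell\xi,\,-N^j\ell\xi)$, $j=0,\dots,M$, are disjoint. One of them contains none of the $M$ numbers $g_i(x)$. Hence there is $r\in[\ell\xi,K_0\xi]$ such that

$$g_i(x)\ge-Nr\ \Rightarrow\ g_i(x)\ge-r,\qquad i=0,\dots,m. \tag{12}$$

By Theorem 1(b) and the choice of $K$, we have $\rho>\sigma(K\xi)\ge3\kappa r$.

*Step 2: choice of a test point and a time interval.* If $\rho\le d_0$, take $p$ from Lemma 1. If $\rho>d_0$, take

$$p=x+\theta(x-\hat x),\qquad\theta=2(\Lambda+1)r/\delta .$$

In both cases $\|p-x\|\le\kappa r$.

Let $s\ge0$ be the smallest time such that $\|x(\tau)-p\|\le2\kappa r$ on $[s,t]$, and put $T=t-s>0$. Call the interval *complete* if $\|x(s)-p\|=2\kappa r$. If it is not complete, then $s=0$. On $[s,t]$,

$$\|x(\tau)-x\|\le3\kappa r\le\min\{1,\rho\}. \tag{13}$$

In particular, these points and $p$ lie in $\Omega$.

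Let $w_i$ be the mean of $\gamma_i$ over $[s,t]$. From (6) and (11)-(13),

$$w_i>0\ \Rightarrow\ g_i(x)\ge-r,\qquad\quad w_0>0\ \Rightarrow\ \max_{i\ge1}g_i(x)\le Nr . \tag{14}$$

*Step 3: an estimate over the interval.* Let $z$ be the projection of $x(s)$ on $X^*$. By (13), $d(x(s))\le2\rho$ and $\|p-z\|\le3\rho$. For $y=x(\tau)$ with $\tau\in[s,t]$, convexity, the Lipschitz bound and $g_i(z)\le0$ give

$$\nabla g_i(y)^T(p-z)\ge g_i(p)-g_i(z)-\tfrac L2\|p-y\|^2\ge g_i(p)-2L\kappa^2r^2 .$$

Integrating (5) and using $\xi\le r$, we get

$$(x(s)-x)^T(p-z)\ge T\Big(\sum_iw_ig_i(p)-2ML\kappa^2r^2-3r\rho\Big).$$

On the other hand,

$$\begin{aligned}2(x(s)-x)^T(p-z)&=\|x(s)-z\|^2-\|x-z\|^2-\|x(s)-p\|^2+\|x-p\|^2\\ &\le d(x(s))^2-\rho^2-3\kappa^2r^2+\chi,\end{aligned}$$

where $\chi=0$ for a complete interval and $\chi=4\kappa^2r^2$ otherwise. Since $3\kappa^2\ge2$, the two estimates imply

$$d(x(s))^2-\rho^2+\chi\ge2T(\Phi-3r\rho),\qquad \Phi:=\frac{r^2}{T}+\sum_iw_ig_i(p)-2ML\kappa^2r^2 . \tag{15}$$

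*Step 4: $\Phi\ge5r\rho$.* There are two regions to consider.

- Let $\rho\le d_0$, and suppose that $\Phi<5r\rho$. By (8), (14) and $\kappa r\le\rho$,
$$\frac{r^2}{T}+\sum_iw_i\min\{\beta_i(x),r\}\le A_0r\rho .$$
Both terms are nonnegative. So (iii) of Lemma 2 holds, and $r/T\le A_0\rho$. Averaging (5) over $[s,t]$ and using (13) gives
$$\Big\|\sum_iw_i\nabla g_i(x)\Big\|\le\frac{3\kappa r}{T}+ML\rho+\xi\le A\rho ,$$
which is (ii). Condition (i) follows from (14). Lemma 2 now yields $\rho\le2\sigma(Br)\le2\sigma(K\xi)$, contrary to the hypothesis.

- Let $\rho>d_0$. For $i\ge1$ with $w_i>0$, convexity, (10) and (14) give
$$g_i(p)\ge g_i(x)+\theta\big(g_i(x)-g_i(\hat x)\big)\ge-r+\theta\delta/2=\Lambda r .$$
If $w_0>0$, then $\max_{i\ge1}g_i(x)\le Nr<\epsilon_0$. This forces $g_0(x)\ge\epsilon_0$, so $g_0(p)\ge\epsilon_0-G\kappa r\ge\Lambda r$. Since $\sum_iw_i\ge1$, (10) gives $\Phi\ge(\Lambda-1)r=5(R+1)r\ge5r\rho$.

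*Step 5: conclusion.* By (15) and Step 4, $d(x(s))^2-\rho^2\ge4Tr\rho-\chi$. Divide by $d(x(s))+\rho$, which lies in $[\rho,3\rho]$, to obtain

$$d(x(s))-\rho\ge\xi T-\chi/\rho .$$

If the interval is complete, then $\chi=0$. Moreover, the trajectory covers a distance of at least $\kappa r\ge\xi$ at a speed of at most $MG+1$. Hence $T\ge\xi/K$, and (a) holds. Otherwise $s=0$ and $\chi/\rho\le2\kappa r\le K\xi$, so (b) holds. ∎

The main result follows by repeating this backward step.

**Theorem 3** *Under Assumptions 1-3, for every $R\ge1$ there are $K\ge1$ and $\eta_0>0$ such that the following holds for $0\le\eta\le\eta_0$. Every $\eta$-trajectory with $d(x(0))\le R$ satisfies*

$$d(x(t))\le\max\big\{\,d(x(0))-\xi(t-K),\ \ 2\sigma(K\xi)\,\big\} \tag{16}$$

*for all $t$ in its domain and all $\xi\in[\eta,\eta_0]$. In particular,*

$$d(x(t))\le2\sigma\big(K\max\{\eta,\,2R/t\}\big)\qquad\text{for } t\ge\max\{2K,\,2R/\eta_0\}, \tag{17}$$

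*and the asymptotic gain satisfies*

$$\sigma(\eta)\le\Gamma(\eta)\le2\sigma(K\eta). \tag{18}$$

**Proof** Take $K$ and $\eta_1$ from Lemma 3. Using Theorem 1(a), choose $\eta_0\le\eta_1$ with

$$K\eta_0\le1/2,\qquad 2\sigma(K\eta_0)\le R. \tag{19}$$

Let $\xi>0$, and regard $x(\cdot)$ as a $\xi$-trajectory. Suppose that $d(x(\cdot))\le R+1$ on $[0,t]$ and that $d(x(t))>2\sigma(K\xi)$. Apply Lemma 3 at $t$. If alternative (a) holds with $s>0$, then $d(x(s))>d(x(t))$, so the lemma applies again at $s$. Each such step goes back by at least $\xi/K$. The process therefore reaches time $0$ after finitely many steps, and it uses alternative (b) at most once. Adding the inequalities gives

$$d(x(t))\le d(x(0))-\xi t+K\xi .$$

Thus (16) holds as long as $d(x(\cdot))$ has not exceeded $R+1$. By (19), the right side of (16) is at most $R+1/2$. By continuity, the level $R+1$ is never reached, and (16) holds for all $t$. The case $\xi=\eta=0$ follows by letting $\xi\downarrow0$.

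The choice $\xi=\max\{\eta,2R/t\}$ makes the first term in (16) nonpositive. This proves (17), and hence the upper bound in (18). The lower bound follows from Theorem 1(c), since $\sigma(\eta)\le R$. ∎

For $\eta=0$, (16) and (17) show that $X^*$ is stable and attracts Filippov solutions uniformly from bounded sets. Under Assumptions 1-3, this contains [11, Theorem 4].

### 3.5 Linear gain and exponential stability

Theorem 3 identifies the problems for which the error is proportional to the imperfection. In this subsection, $O(\cdot)$ refers to arguments tending to zero.

**Theorem 4** *The following statements are equivalent:*

*(a) $\sigma(\xi)=O(\xi)$.*

*(b) $\Gamma(\eta)=O(\eta)$.*

*(c) There is $K_1$ such that every $\eta$-trajectory with $\eta\le\eta_0$ and $d(x(0))\le R$ satisfies*

$$d(x(t))\le K_1\big(e^{-t/K_1}d(x(0))+\eta\big).$$

**Proof** Statement (c) implies (b), and (b) implies (a) by (18).

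Assume (a). Choose $C\ge R/\eta_0$ such that $2\sigma(K\xi)\le C\xi$ on $[0,\eta_0]$. Put $T_0=K+2C$, and apply (16) with $\xi=\max\{\eta,\ d(x(0))/(2C)\}$. Together with (19), this gives

$$d(x(T_0))\le\min\Big\{R,\ \max\big\{\tfrac12d(x(0)),\,C\eta\big\}\Big\},\qquad \max_{0\le t\le T_0}d(x(t))\le C'\big(d(x(0))+\eta\big) \tag{20}$$

for a constant $C'$. Repeating (20) on consecutive intervals of length $T_0$ proves (c). ∎

Condition (a) is a classical property in parametric optimization. The next theorem is essentially known [18], [19]. A proof is included so that the criteria are available under the present assumptions.

**Definition** If $X^*=\{x^*\}$, a vector $v$ is *critical* when $\nabla q(x^*)^Tv=0$ and $\nabla g_i(x^*)^Tv\le0$ for every constraint active at $x^*$.

**Theorem 5** *One has $\sigma(\xi)=O(\xi)$ if $q$ is strongly convex, or if $q$ is linear or convex quadratic and $g$ is affine. If the data are $C^2$ and $X^*=\{x^*\}$, then $\sigma(\xi)=O(\xi)$ if and only if*

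$$v^T\Big(\nabla^2q(x^*)+\sum_{i=1}^m\lambda_i\nabla^2g_i(x^*)\Big)v>0 \tag{21}$$

*for every critical $v\ne0$ and every Lagrange multiplier $\lambda$.*

**Proof** In the quadratic case with affine constraints, the graph of $S$ is a finite union of polyhedra. Such maps are locally upper Lipschitz [18], which is the claim.

In the other cases $X^*=\{x^*\}$. Suppose that $\sigma(\xi)\ne O(\xi)$. Then there are $y_j\in S(u_j,b_j)$ with $0<\tau_j=\|y_j-x^*\|\to0$ and $(u_j,b_j)=o(\tau_j)$. By Assumption 2, multipliers $\lambda^j$ at $y_j$ exist and are bounded for large $j$. Pass to a subsequence along which they have a common support $I$, $\lambda^j\to\lambda$, and $(y_j-x^*)/\tau_j\to v$.

For $i\in I$ we have $g_i(y_j)=o(\tau_j)$. Hence constraint $i$ is active at $x^*$ and $\nabla g_i(x^*)^Tv=0$. The other active constraints satisfy $\nabla g_i(x^*)^Tv\le0$. The limit $\lambda$ is a multiplier at $x^*$ supported in $I$, so $\nabla q(x^*)^Tv=0$. Thus $v$ is a critical unit vector. With $\lambda_0^j=1$, stationarity at $y_j$ gives

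$$o(\tau_j)=v^Tu_j=\sum_{i\in I\cup\{0\}}\lambda_i^j\,v^T\big(\nabla g_i(y_j)-\nabla g_i(x^*)\big).$$

For $C^2$ data, dividing by $\tau_j$ and passing to the limit contradicts (21). If $q$ is $\mu$-strongly convex, replace $v$ on the right by $(y_j-x^*)/\tau_j$, which changes the sum by $o(\tau_j)$. By monotonicity of the gradients, the new sum is at least $\mu\tau_j$. This is again a contradiction.

Conversely, let (21) fail for a critical unit vector $v$ and a multiplier $\lambda$. The matrix in (21) is positive semidefinite, so it annihilates $v$. Also, $\nabla g_i(x^*)^Tv=0$ whenever $\lambda_i>0$. For $y=x^*+\tau v$, put $u=\nabla q(y)+\sum_i\lambda_i\nabla g_i(y)$. Put $b_i=g_i(y)$ if $\lambda_i>0$, and $b_i=\max\{g_i(y),0\}$ otherwise. Then $y\in S(u,b)$ and $(u,b)=o(\tau)$ as $\tau\downarrow0$, while $d(y)=\tau$. Hence $\sigma(\xi)\ne O(\xi)$. ∎

## 4 Discretization

The implementation proposed in [11] is Euler's method. With a possibly variable period, it reads

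$$x_{k+1}=x_k+h_kf(x_k),\qquad t_k=h_0+\dots+h_{k-1}. \tag{22}$$

**Theorem 6** *There are $K_2$ and $\bar h>0$ such that the following holds whenever $d(x_0)\le R$, $0<h_k\le h\le\bar h$ and $t_k\to\infty$.*

*(a) $\limsup_kd(x_k)\le2\sigma(K_2h)$.*

*(b) Suppose that $\sigma(\xi)=O(\xi)$, for instance that $q$ is strongly convex. Then*

$$d(x_k)\le K_2\big(e^{-t_k/K_2}d(x_0)+h\big)\qquad\forall k.$$

*If in addition $h_k=a/(k+k_0)$ with $a\ge K_2$ and $k_0\ge a/\bar h$, then $d(x_k)=O(1/k)$.*

*(c) If $X^*=\{x^*\}$, $\nabla q(x^*)\ne0$ and $h_k\equiv h$, then $\limsup_kd(x_k)\ge h/K_2$.*

**Proof** Let $x(\cdot)$ interpolate the points $(t_k,x_k)$ linearly. On $[t_k,t_{k+1})$, use the weights in $\{0,1\}$ that define $f(x_k)$. As long as the curve has stayed in $\Omega$, we have $\|x(t)-x_k\|\le MGh_k$ on this interval. There (5) and (6) hold with $\eta=c_1h_k$, where $c_1=MG\max\{G,ML\}$.

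Let $\bar h=\eta_0/c_1$. Until $d$ first reaches $R+1$, the curve is a $c_1h$-trajectory. By (16) and (19), it satisfies $d\le R+1/2$ up to that time. So the level $R+1$ is never reached, and the curve is a $c_1h$-trajectory on $[0,\infty)$. Part (a) now follows from Theorem 3, and the first estimate in (b) from Theorem 4.

For $h_k=a/(k+k_0)$, one has $t_k=a\ln k+O(1)$. On $[jT_0,(j+1)T_0]$, the curve is therefore an imperfect trajectory whose error level is at most $\eta_0$ and is $O(e^{-jT_0/a})$. If $a\ge T_0/\ln2$, induction with (20) gives $d(x(jT_0))=O(e^{-jT_0/a})$. The second bound in (20) then gives $d(x(t))=O(e^{-t/a})$, so $d(x_k)=O(1/k)$.

For (c), convexity gives $f(x)^T(\hat x-x)\ge\delta$ at every infeasible $x$. Since also $\nabla q(x^*)\ne0$, there is $c>0$ with $\|f\|\ge c$ on a fixed ball around $x^*$. Either the iterates lie outside this ball infinitely often, or consecutive iterates are eventually at least $ch$ apart. In both cases (c) holds for $K_2$ large enough. ∎

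Consequently, for a strongly convex cost whose unconstrained minimizer is infeasible, the asymptotic distance of the sampled law to the optimum is of exact order $h$, however degenerate the active constraints are.

The proof of (a) and (b) uses only (5) and (6). It therefore also covers Polyak's rule, which steps along a most violated constraint, with a switching tolerance of order $h_k$. The improvement over the standard bounds concerns the distance to the optimal set. The cost of the iterates can still oscillate by an amount of order $h$.

## 5 An example

Quadratic growth of the cost on the feasible set does not guarantee an error of order $h$. Consider, in $\mathbb R^3$,

$$\min_x\ x_3\quad\text{subject to}\quad x_2-x_3\le0,\qquad -x_2-x_3\le0,\qquad x_1^2-x_3\le0. \tag{23}$$

Assumptions 1-3 hold, with $\hat x=(0,0,1)^T$ and $X^*=\{0\}$. Feasible points with $x_3\le1$ satisfy $q(x)\ge\|x\|^2/3$. However, (21) fails for the multiplier $\lambda=(\tfrac12,\tfrac12,0)$ and the critical vector $v=(1,0,0)^T$.

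For small $\xi$, let $y\in S(u,b)$ with perturbations bounded by $\xi$. Comparison with the feasible point $(0,0,\xi)^T$ gives $y_3=O(\xi)$. The constraints then give $y_2=O(\xi)$ and $y_1=O(\sqrt\xi)$. Hence $\sigma(\xi)=O(\sqrt\xi)$, and Theorem 6(a) bounds the asymptotic error by $O(\sqrt h)$.

Sampling alone attains this order. Start (22) with constant period $h$ at $(\sqrt h/4,\ h/2,\ 5h/4)^T$. The last two coordinates run through the cycle

$$\Big(\frac h2,\frac{5h}4\Big)\to\Big(\frac h2,\frac h4\Big)\to\Big(-\frac h2,\frac{5h}4\Big)\to\Big(-\frac h2,\frac h4\Big)\to\Big(\frac h2,\frac{5h}4\Big).$$

The four steps use $\nabla q$, $\nabla g_1$, $\nabla q$ and $\nabla g_2$. Along the cycle $g_3\le h/16-h/4<0$, so the third constraint never acts. The first coordinate stays at $\sqrt h/4$ forever.

Now add $\frac\mu2\|x\|^2$ to the cost, for any fixed $\mu>0$. The optimum is unchanged, the three active gradients are still linearly dependent, and the multiplier is still not unique. By Theorem 6(b) and (c), the asymptotic error is now of exact order $h$ as $h\to0$.

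## 6 Conclusion

The stability theorem of [11] has been extended from ideal switching to arbitrary small switching and gradient errors, for convex problems with locally Lipschitz gradients, a Slater point and a nonempty bounded optimal set. The worst asymptotic error is bounded above and below by the static sensitivity of the problem, as in (18). It is linear in the imperfection exactly when that sensitivity is linear, and the convergence is then exponential. For strongly convex costs, this replaces the distance bounds $O(\sqrt h)$ and $O(1/\sqrt k)$ of the sampled law by $O(h)$ and $O(1/k)$.

The constants obtained here involve Hoffman constants of the active gradients and grow exponentially with the number of constraints. Their best values are not determined.
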